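# ROSENBLATT TRANSFORM TESTS OF CONDITIONAL INDEPENDENCE GIVEN A HIGH-DIMENSIONAL INDEX

Claude

*Autonomous unpublished manuscript*

This paper studies distribution-free tests of conditional independence given an estimated single index whose dimension $d$ grows with the sample size $n$. A corrected Rosenblatt process is shown to be asymptotically equivalent to the process based on the true transforms whenever $d=o(n^{1-1/(2s)}\log n)$, where $s\ge1$ is the smoothness of the unknown conditional distribution functions. A lower bound shows that this condition, including its logarithm, cannot be weakened by any procedure.

**1. Introduction.** Let $Y$ and $Z$ be random variables, and let $T=\lambda_0(X)$ be an index of a covariate vector $X$. The function $\lambda_0$ has to be estimated. The leading example is $\lambda_0(X)=X^\top\theta_0$, where $\theta_0\in\mathbf R^d$ is the coefficient of a regression or of a propensity score. We consider the hypothesis

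$$H_0:\quad Y\perp\!\!\!\perp Z\mid T. \tag{1}$$

Under (1), the transforms of Rosenblatt (1952) turn $(T,Y,Z)$ into three independent uniform variables. Theorem 1 of Song (2009) states that an empirical process of estimated transforms is asymptotically equivalent to the process of true transforms, and hence has a distribution-free limit. That theorem takes $d$ fixed and requires a $\sqrt n$-consistent estimator of $\theta_0$. Since an index is most useful when there are many covariates, it is natural to ask how large $d$ can be.

Later work on estimated transforms includes Portier and Segers (2018), Petersen and Hansen (2021) and Cai, Li and Zhang (2022). These papers condition on an observed variable, as do the local permutation tests of Kim et al. (2022) and Chen, Hore and Barber (2026). Einmahl, Kojevnikov and Werker (2025) give a distribution-free test with an estimated index and a binary response, again for fixed $d$ and a $\sqrt n$-consistent estimator. Tests based on products of residuals [Shah and Peters (2020)] permit slower estimators, provided that the product of two regression errors is $o_P(n^{-1/2})$. With errors of order $\sqrt{d/n}$, this means $d=o(\sqrt n)$. For general two-step estimators, Cattaneo, Jansson and Ma (2019) find a bias of order $d/\sqrt n$ and correct it when $d=O(\sqrt n)$. Wu et al. (2026) study first-order corrections for regression on an estimated covariate.

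This paper shows that the limit is not $\sqrt n$. If the conditional distribution functions of $Y$ and $Z$ have smoothness $s\ge1$ in the index, the conclusions of Song's theorem hold for a corrected process whenever

$$d=o\big(n^{1-1/(2s)}\log n\big). \tag{2}$$

With two derivatives, this is $d=o(n^{3/4}\log n)$, and the error of the estimated index may be of order $o(n^{-1/8}\sqrt{\log n})$. The covariate distribution is unknown, and the density of the index need not be smooth or bounded away from zero. Conversely, when (2) fails, no statistic is equivalent to the infeasible process, even for Gaussian covariates. We also obtain the exact rate at which dependence can be detected beyond the threshold.

Several ingredients come from earlier work.

- Taylor expansions evaluated at independent estimators are used by Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). For a *known* $s$-smooth functional, the former obtain the rate $n^{-1/2}+(d/n)^{s/2}$.
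- Related corrections are familiar in measurement error models [Stefanski (1989), Delaigle, Fan and Carroll (2009)].
- Gaining a logarithm by estimating polynomials of growing degree goes back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011).
- Using separate samples for the two factors of a product follows Newey and Robins (2018).

The difficulty here is that the functions to be expanded are unknown. They must themselves be estimated from the noisy index, at a resolution finer than its standard error and uniformly in the arguments of the process.

Section 2 constructs the process and states the main theorem. Section 3 verifies its conditions for generalized linear models with many covariates, and Section 4 gives the lower bound. Section 5 discusses critical values and discrete variables. Proofs are in the Appendix.

**2. Main results.** We observe i.i.d. copies $O_1,\dots,O_n$ of $O=(Y,Z,X,W)$, where $W$ is any variable used to estimate the index and may coincide with $Y$ or $Z$. The law $P$ of $O$ and the dimension of $X$ may depend on $n$. We write $Pf=\int f\,dP$ and $\|f\|_2^2=Pf^2$. Let $F_0$ be the distribution function of $T$, and let $F_Y(\cdot|t)$ and $F_Z(\cdot|t)$ be those of $Y$ and $Z$ given $T=t$. Put

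$$U=F_0(T),\qquad \tilde Y=F_Y(Y|T),\qquad \tilde Z=F_Z(Z|T).$$

Fix $s\ge1$ and $M\ge2$, and let $m=\lceil s\rceil-1$.

ASSUMPTION 1. (i) $T$ has a density bounded by $M$, and $(Y,Z)\perp\!\!\!\perp X\mid T$.

(ii) $F_Y(\cdot|t)$ and $F_Z(\cdot|t)$ are continuous for $t$ in the support of $T$.

(iii) Each $F_Y(y|\cdot)$ and $F_Z(z|\cdot)$ extends to an $M$-Lipschitz function on $\mathbf R$. Its derivatives of orders $1,\dots,m$ are bounded by $M$, and its $m$th derivative is Hölder continuous with exponent $s-m$ and constant $M$.

Part (i) says that the index is sufficient, as in Einmahl, Kojevnikov and Werker (2025). Without sufficiency, the estimated index can matter at first order even for fixed $d$; see Hahn and Ridder (2013), and Thams and Lundborg (2026) for the bias caused by an insufficient summary.

Under $H_0$, sufficiency is implicit in Song's Assumption 1(iii) when $\lambda_\theta(X)$ is a strictly increasing function of $X^\top\theta$ and $\theta_0$ is an interior point. Indeed, his Lemma A5 gives, for the functions $\gamma_z$ defined below,

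$$\big|\mathbf E[\gamma_z(\tilde Z)|\tilde Y,\lambda_\theta(X),T]-\mathbf E[\gamma_z(\tilde Z)|\tilde Y,T]\big|\le C\|\theta-\theta_0\|.$$

For $\theta=\theta_0+\epsilon b$, the left side does not depend on $\epsilon\ne0$, so it vanishes. As $b$ and $z$ are arbitrary, $Z\perp\!\!\!\perp X\mid(Y,T)$. The same holds with $Y$ and $Z$ interchanged, and sufficiency then follows from (1). For other indices, and under alternatives, we impose it as an explicit restriction.

ASSUMPTION 2. The functions $\beta_u:[0,1]\to\mathbf R$, $u\in[0,1]$, do not depend on $n$. Their sup norms and total variations are at most $M$.

The usual choices are $\beta_u(t)=1\{t\le u\}$ and $\beta_u(t)=e^{ut}$. Let $\gamma_z(t)=ze^{zt}$ and $\gamma_z^\perp=\gamma_z-(e^z-1)$. Song's infeasible process is

$$\nu_n(r)=\frac1{\sqrt n}\sum_{i=1}^n\beta_u(U_i)\gamma_y^\perp(\tilde Y_i)\gamma_z^\perp(\tilde Z_i),\qquad r=(u,y,z)\in[0,1]^3 .$$

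We measure the departure from $H_0$ by

$$\rho_n=\Big\|\sup_z\big|\mathbf E[\gamma_z^\perp(\tilde Z)|\tilde Y,U]\big|\Big\|_2+\Big\|\sup_y\big|\mathbf E[\gamma_y^\perp(\tilde Y)|\tilde Z,U]\big|\Big\|_2 .$$

Thus $\rho_n=0$ under $H_0$, and $\rho_n\le2n^{-1/2}$ under the Pitman alternatives of Song's Theorem 1.

Split the sample into blocks $I_1,\dots,I_6$ whose sizes differ by at most one. Let $h$ be a bandwidth, $\kappa=h\log^3n$ and $J=\lceil\log^4n\rceil$. The index is estimated by two rules. The first computes a *pilot* $\tilde\lambda$ from $I_1$. The second computes a *replicate* $\hat\lambda$ from $I_1$ and $\lfloor n/(7J)\rfloor$ further observations. Define

$$\bar\lambda(x)=\mathbf E[\hat\lambda(x)|I_1],\qquad S(x,x')=J^{-1}\operatorname{Cov}(\hat\lambda(x),\hat\lambda(x')|I_1).$$

Then $S$ is the conditional covariance of an average of $J$ replicates.

ASSUMPTION 3. (i) $n^{-2/7}\le h\le n^{-c}$ for some $c>0$ and all large $n$.

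(ii) There is a set $\mathcal X_n$, determined by $I_1$, such that $nP\{X\notin\mathcal X_n\}\to_P0$ and the following hold with probability tending to one, for all $x\in\mathcal X_n$ and all $f$ vanishing outside $\mathcal X_n$:

(a) $|\lambda_0(x)|\le\log n$ and $|\tilde\lambda(x)-\lambda_0(x)|\le\kappa$;

(b) $|\bar\lambda(x)-\lambda_0(x)|\le h^s$;

(c) $S(x,x)\le10^{-3}h^2\log(1/h)$;

(d) $\iint f(x)S(x,x')f(x')\,dP(x)\,dP(x')\le n^{-1}(\log n)\|f\|_2^2$.

We shall take $h^s=o(n^{-1/4})$. The familiar $n^{-1/4}$ requirement then applies only to the bias of the index, while its standard deviation may exceed the bandwidth. Condition (d) asks that linear functionals of the index be estimated at nearly the parametric rate.

Song's assumptions imply Assumption 1(iii) with $s=1$. They also imply Assumption 3, with $\hat\lambda=\tilde\lambda=\lambda_{\hat\theta}$, $S=0$ and $h=n^{-2/7}$.

We now construct the feasible process. For $k=3,4,5$, use disjoint parts of $I_k$ to compute $J$ replicates $\hat\lambda_1,\dots,\hat\lambda_J$. For an entire function $\phi$, set

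$$D_k[\phi](x)=\sum_{j=0}^J\frac{\phi^{(j)}(\tilde\lambda(x))}{j!}\binom Jj^{-1}\sum_{\mathcal A\subset\{1,\dots,J\},\,|\mathcal A|=j}\ \prod_{a\in\mathcal A}\{\hat\lambda_a(x)-\tilde\lambda(x)\}. \tag{3}$$

This is an unbiased estimator of $\phi(\bar\lambda(x))$ when $\phi$ is a polynomial of degree at most $J$. We use the kernel

$$K(v)=c_K\prod_{j\ge1}\Big(\frac{\sin(v/(4j^2))}{v/(4j^2)}\Big)^2,\qquad\int K=1 .$$

For $l\in\mathbf Z$, let $v_l(t)=t/h-l$. Let $p(v)=(1,v,\dots,v^m)^\top$ and $\iota=p(0)$.

Let $N_l$ be the number of $i\in I_2$ with $|\tilde\lambda(X_i)-lh|\le2\kappa$, and let $\tilde F_l$ be the empirical distribution function of the corresponding $Y_i$. Put $R_l=\min\{1,(\kappa+N_l^{-1/2})\log n\}$. Let $\hat c_l(y)$ be a measurable minimizer of

$$\sum_{i\in I_2}D_3\Big[K(v_l)\big\{1\{Y_i\le y\}-c^\top p(v_l)\big\}^2\Big](X_i)\quad\text{subject to}\quad\|c-\tilde F_l(y)\iota\|\le R_l. \tag{4}$$

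If $N_l=0$, set $\tilde F_l=0$, $\hat c_l=0$ and $R_l=1$. For a smooth function $\gamma$, define

$$\Pi_l(y,v)=\sum_{j=0}^{m+1}\frac{\gamma^{(j)}(\tilde F_l(y))}{j!}\{\hat c_l(y)^\top p(v)-\tilde F_l(y)\}^j,\qquad
\Phi^Y_\gamma(y,t)=\sum_{l\in\mathbf Z}K(v_l(t))\,\Pi_l(y,v_l(t)).$$

This estimates $\gamma(F_Y(y|t))$. Define $\Phi^Z_\gamma$ in the same way. For $i\in I_6$, put

$$\hat\psi^Y_\gamma(O_i)=D_4[\Phi^Y_\gamma(Y_i,\cdot)](X_i),\qquad \hat\psi^Z_\gamma(O_i)=D_5[\Phi^Z_\gamma(Z_i,\cdot)](X_i),$$

and let $\hat U_i$ be the fraction of $j\in I_2$ with $\tilde\lambda(X_j)\le\tilde\lambda(X_i)$. Rotating the roles of the six blocks defines these quantities for every $i$. The feasible process is

$$\hat\nu_n(r)=\frac1{\sqrt n}\sum_{i=1}^n\beta_u(\hat U_i)\,\hat\psi^Y_{\gamma_y^\perp}(O_i)\,\hat\psi^Z_{\gamma_z^\perp}(O_i).$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2[0,1]$.

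THEOREM 1. *Under Assumptions 1–3, the following hold.*

(i) *We have*

$$\sup_{r\in[0,1]^3}|\hat\nu_n(r)-\nu_n(r)|=O_P(\sqrt n\,h^{2s})+o_P(1+\sqrt n\,\rho_n).$$

*In particular, if $nh^{4s}\to0$, the left side is $o_P(1)$ under $H_0$ and under all alternatives with $\rho_n=O(n^{-1/2})$.*

(ii) *If $nh^{4s}\to0$ and $H_0$ holds, then $\hat\nu_n\rightsquigarrow\nu$ in $l_\infty([0,1]^3)$. Here $\nu$ is the centered Gaussian process with covariance*

$$\langle\beta_{u_1},\beta_{u_2}\rangle\langle\gamma^\perp_{y_1},\gamma^\perp_{y_2}\rangle\langle\gamma^\perp_{z_1},\gamma^\perp_{z_2}\rangle .$$

The infeasible process and its limit are those of Song (2009), so splitting the sample costs no local power. The theorem holds along arbitrary sequences of laws. It is therefore uniform over any class on which the assumptions hold uniformly. The feasible process differs from Song's and requires $s$ to be specified. Its tuning constants were chosen for the proofs, and we make no claim about its performance in small samples.

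**3. Indices with many covariates.** We next construct replicates for linear, logistic and probit models, among others.

ASSUMPTION 4. (i) $\lambda_0(x)=x^\top\theta_0$ with $\|\theta_0\|\le M$, and $d\le n^{1-c_0}$ for some $c_0\in(0,1)$.

(ii) $\mathbf E\exp\{(b^\top X)^2/M^2\}\le2$ for all unit vectors $b$.

(iii) $\mathbf E[W|X]=G(T)$ and $\operatorname{Var}(W|X)\le M$. The function $G$ is fixed, known, nondecreasing and infinitely differentiable, and each derivative of positive order is bounded. The eigenvalues of $\Omega=\mathbf E[G'(T)XX^\top]$ are at least $1/M$.

(iv) An estimator $\tilde\theta$ computed from half of $I_1$ satisfies $\|\tilde\theta-\theta_0\|=O_P(\sqrt{d/n})$.

Part (iv) is the counterpart of $\sqrt n$-consistency, and it places no further restriction on the bias of $\tilde\theta$.

Let $\tilde\Omega$ be the average of $G'(X_i^\top\tilde\theta)X_iX_i^\top$ over the other half of $I_1$; it is invertible with probability tending to one. Put $q=\lceil3/c_0\rceil$, $N=\lfloor n/(7Jq^q)\rfloor$ and $\theta^{(0)}=\tilde\theta$. Given copies $\theta_1,\dots,\theta_q$ of $\theta^{(k)}$ computed from disjoint observations, and $N$ new observations, define

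$$\theta^{(k+1)}=\theta_1+\tilde\Omega^{-1}\frac1N\sum_{i}X_i\Big\{W_i-\sum_{j=0}^q\frac{G^{(j)}(X_i^\top\tilde\theta)}{j!}\prod_{a=1}^jX_i^\top(\theta_a-\tilde\theta)\Big\}. \tag{5}$$

Then $\theta^{(q)}$ uses at most $Nq^q$ observations outside $I_1$. Take $\tilde\lambda(x)=x^\top\tilde\theta$, $\hat\lambda(x)=x^\top\theta^{(q)}$ and

$$h=\max\Big\{C_1\sqrt{\frac d{n\log n}},\ \frac{n^{-1/(4s)}}{\log n}\Big\}. \tag{6}$$

THEOREM 2. *Suppose that Assumptions 1, 2 and 4 hold, and that $C_1$ exceeds a constant depending only on $s,M,G,c_0$. Then Assumption 3 holds, and*

$$\sup_r|\hat\nu_n(r)-\nu_n(r)|=O_P\Big(\sqrt n\Big(\frac d{n\log n}\Big)^s\Big)+o_P(1+\sqrt n\,\rho_n).$$

*Under (2) we have $nh^{4s}\to0$, so all the conclusions of Theorem 1 apply.*

**4. Sharpness of the threshold.** Let $\mathcal P_n$ be the class of laws that satisfy Assumption 1 with $T=X^\top\theta$ and

$$X\sim N(0,I_d),\qquad W=X^\top\theta+\varepsilon,\qquad 1/2\le\|\theta\|\le2,$$

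where $\varepsilon\sim N(0,1)$ is independent of $(X,Y,Z)$. Let $\mathcal P_n^0$ be the subclass satisfying $H_0$. When $d\le n^{1-c_0}$, Assumption 4 holds uniformly on $\mathcal P_n$, with least squares as the pilot.

Put $\chi(t)=2t-1$. Let $Q_{\theta,\tau}\in\mathcal P_n$ be the law under which $(Y,Z)$ is independent of $(X,W)$ and has density $1+\tau\chi(y)\chi(z)$ on $[0,1]^2$. Suppose that $\beta_{u_*}\equiv1$ for some $u_*$, as is true for both usual choices, and let $r_*=(u_*,1,1)$.

THEOREM 3. *Let $d\le n$.*

(i) *There is $c_*>0$, depending only on $s$, with the following property. If $d/\log n\to\infty$ and $0\le\tau_n\le c_*\{d/(n\log n)\}^s$, then every sequence of tests $\varphi_n$ satisfies*

$$\inf_{1/2\le\|\theta\|\le2}\mathbf E_{Q_{\theta,\tau_n}}\varphi_n\le\sup_{P\in\mathcal P^0_n}\mathbf E_P\varphi_n+o(1).$$

(ii) *If (2) fails, there is no sequence of statistics $V_n$ such that $V_n-\nu_n(r_*)\to0$ in probability uniformly over $\mathcal P_n^0$.*

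By Theorems 2 and 3, *condition (2) is necessary and sufficient* for the existence of a feasible process that is uniformly equivalent to $\nu_n$ over $\mathcal P_n^0$.

The two theorems also match beyond the threshold. Under $Q_{\theta,\tau}$ we have $\rho_n=O(\tau)$ and $\nu_n(r_*)=(3-e)^2\sqrt n\,\tau+O_P(1)$. Hence, for $d\le n^{1-c_0}$, the statistic $\hat\nu_n(r_*)$ separates these alternatives from $\mathcal P_n^0$ whenever $\tau$ is of larger order than

$$n^{-1/2}+\Big(\frac d{n\log n}\Big)^s .$$

If $\tau$ is of smaller order, no test does so. This follows from Theorem 3(i) and the $\chi^2$ bound in the proof of Theorem 3(ii).

The lower bound hides a confounder in a rapidly oscillating function of the index. Hidden oscillations are used for product functionals by Robins et al. (2009), and cosines of an index appear in Song, Zadik and Bruna (2021). Here the oscillation is a fixed function. It is invisible only because $\theta$ is uncertain.

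**5. Critical values and discrete variables.** Under $H_0$, the process $\nu_n$ is a known function of $n$ independent uniform points in $[0,1]^3$. Critical values for a continuous functional of $\hat\nu_n$, such as its sup norm, can therefore be simulated without the data. The resulting test has the correct asymptotic level whenever the limit distribution of the functional is continuous and strictly increasing at the relevant quantile.

If $Z$ is integer valued, replace it by $Z+V$, where $V$ is an independent uniform variable on $(0,1)$. This leaves (1) unchanged. The new conditional distribution function is continuous, and at each argument it is a fixed convex combination of two values of the old one. Thus Assumption 1(iii) is preserved, and the results cover a binary treatment $W=Z$ with a logistic or probit propensity score.

## APPENDIX: PROOFS

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. We write $a\lesssim b$ for $a\le C(\log n)^Cb$, and put

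$$B=h^{-1/12},\qquad\delta^2=10^{-3}h^2\log(1/h).$$

By Assumption 3(i), $(nh)^{-1}\le\min\{h^{5/2},\sqrt{h/n}\}$, and any positive power of $h$ absorbs logarithms.

Until the end of the proof of Theorem 1(i), we condition on a realization of $I_1$ that satisfies Assumption 3(ii) and has $nP\{X\notin\mathcal X_n\}=o(1)$. We replace the law of the observations in $I_2$ and $I_6$ by $P(\cdot|X\in\mathcal X_n)$, and continue to call it $P$. This changes the law of the sample by $o(1)$ in total variation and preserves conditional laws given $X$. It multiplies $\rho_n$, the density bounds and the bound in Assumption 3(ii)(d) by at most two.

We use two standard maximal inequalities. First, if the pairs $(V_i,f_i)$ are independent and $k\in\{2,4\}$, symmetrization followed by the inequalities of Lévy and Khintchine gives

$$\mathbf E\sup_a\Big|\sum_i\big(f_i1\{V_i\le a\}-\mathbf Ef_i1\{V_i\le a\}\big)\Big|^k\le C\,\mathbf E\Big(\sum_if_i^2\Big)^{k/2}. \tag{7}$$

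Second, suppose that $\mathbf E(\sum_{j\in\mathcal I}V_j)^2\le\sum_{j\in\mathcal I}\sigma_j$ for every interval $\mathcal I\subset\{0,\dots,n\}$. Decomposing $\{0,\dots,k\}$ into dyadic intervals gives the Rademacher–Menshov bound

$$\mathbf E\max_{k\le n}\Big(\sum_{j\le k}V_j\Big)^2\le C\log^2n\sum_j\sigma_j. \tag{8}$$

**A.1. Preliminary results.** Let $D$ be one of the operators in (3). We write $x$ for the covariate of an observation $o$.

LEMMA A1. *Let $\phi_o$ be a measurable family of entire functions, real on $\mathbf R$, that does not depend on the replicates in $D$. Suppose that, for some $b(o)$ and $A(o)$,*

$$|\phi_o(\bar\lambda(x)+\zeta)-b(o)|\le A(o)e^{2|\zeta|/h}\qquad\text{for all }\zeta\in\mathbf C.$$

*Let $\xi(o)=D[\phi_o](x)-\phi_o(\bar\lambda(x))$. Then, for every function $g$ that does not depend on these replicates,*

$$\mathbf E\,\xi(o)^2\le BA(o)^2,\qquad\mathbf E\,(P[g\xi])^2\le\frac B{nh^2}P[g^2A^2],$$

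*where $\mathbf E$ integrates over the replicates.*

PROOF. Cauchy's estimate on a circle of radius $jh/2$ gives, for real $t$ and $j\ge1$,

$$|\phi_o^{(j)}(\bar\lambda(x)+t)|\le A(o)e^{2|t|/h}(2e/h)^j. \tag{9}$$

Let $\Psi(t)$ be the right side of (3) with $\tilde\lambda(x)$ replaced by $t$. Let $\mathsf e_j$ be the $j$th elementary symmetric polynomial in $J$ variables, divided by $\binom Jj$. Shifting every argument by $-t$ gives $\partial_t\mathsf e_j=-j\mathsf e_{j-1}$. The derivative of $\Psi$ therefore telescopes:

$$\Psi'(t)=\frac{\phi_o^{(J+1)}(t)}{J!}\prod_{a=1}^J\{\hat\lambda_a(x)-t\}.$$

For $t$ between $\bar\lambda(x)$ and $\tilde\lambda(x)$, we have $|t-\bar\lambda(x)|\le2\kappa$ and $\mathbf E(\hat\lambda_a(x)-t)^2\le J\delta^2+4\kappa^2\le5\kappa^2$. By independence, (9) and $J!\ge(J/e)^J$, the $L_2$ norm of $\Psi(\tilde\lambda(x))-\Psi(\bar\lambda(x))$ is at most

$$CA(o)(\log^3n)\,e^{4\log^3n}\,(C/\log n)^J\le A(o)/n .$$

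This is negligible in both assertions. It remains to consider

$$\xi_0(o)=\Psi(\bar\lambda(x))-\phi_o(\bar\lambda(x))=\sum_{j=1}^J\frac{a_j(o)}{j!}\,\mathsf e_j(\epsilon_1(x),\dots,\epsilon_J(x)),$$

where $a_j(o)=\phi_o^{(j)}(\bar\lambda(x))$ and $\epsilon_a=\hat\lambda_a-\bar\lambda$. Products over distinct sets of replicates are uncorrelated. Hence

$$\mathbf E\,\xi_0(o)\xi_0(o')=\sum_{j=1}^J\alpha_j\,a_j(o)a_j(o')S(x,x')^j,\qquad\alpha_j=\frac{J^j}{(j!)^2\binom Jj}\le\frac{e^j}{j!}.$$

By (9), $\mathbf E\xi_0(o)^2\le A(o)^2\exp(4e^3\delta^2/h^2)\le A(o)^2h^{-0.081}$. This proves the first assertion, since $0.081<1/12$.

For the second, let $\pi(x)=\prod_{a<j}(\epsilon_a(x)/\sqrt J)$, so that $\mathbf E\pi(x)\pi(x')=S(x,x')^{j-1}$. Apply Assumption 3(ii)(d) to $\pi$ times the conditional mean of $f$ given $X$. For any $f\in L_2(P)$, this gives

$$\iint f(o)S(x,x')^jf(o')\,dP\,dP\le\frac{2\log n}n\,\mathbf E\|f\pi\|_2^2\le\frac{2\log n}n\,\delta^{2(j-1)}\|f\|_2^2 .$$

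Take $f=ga_j$ and sum over $j$ to obtain

$$\mathbf E(P[g\xi_0])^2\le\frac{C\log n}{nh^2}\,h^{-0.081}P[g^2A^2].\qquad\square$$

Let $w(v)=\exp(-\sqrt{|v|}/2)$.

LEMMA A2. *The kernel $K$ is entire, is nonnegative on $\mathbf R$, and satisfies $\sum_lK(\zeta-l)=1$ on $\mathbf C$. For every $a\ge0$, real $v$ and complex $\zeta$,*

$$|K(v+\zeta)|(1+|v|+|\zeta|)^a\le C_a\,w(v)e^{2|\zeta|}. \tag{10}$$

PROOF. We have $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min\{1,1/|\zeta|\}$ and $\sum_j1/(2j^2)<1$. Use the bound $1/|\zeta|$ in the first $\lfloor\sqrt{|\zeta|/(4e)}\rfloor$ factors of $K$ and the bound $1$ in the others. This gives

$$|K(\zeta)|\le C\exp(|\operatorname{Im}\zeta|-0.6\sqrt{|\zeta|}).$$

Since $\sqrt{|v+\zeta|}\ge\sqrt{|v|}-\sqrt{|\zeta|}$, (10) follows.

Moreover, $K/c_K$ is the characteristic function of a sum of independent uniform variables that lies in $[-1,1]$. Poisson summation gives $\sum_lK(v-l)=1$ for real $v$. By (10) the series converges locally uniformly on $\mathbf C$, so the identity extends to $\mathbf C$. $\square$

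Put $\bar v_l=v_l(\bar\lambda(X))$, $w_l=w(v_l(T))$ and $\mu_l=Pw_l$. Since $|\bar v_l-v_l(T)|\le1$, we have $w(\bar v_l)\le Cw_l$. Also $\sum_lw_l\le C$.

Call $l$ *heavy* if $\mu_l\ge n^{-1}\log^3n$, and *light* otherwise. For $|l|>2h^{-1}\log n$ we have $\mu_l\le w(l/2)$, and these terms sum to less than $1/n$. Therefore

$$\#\{l\text{ heavy}\}\lesssim\frac1h,\qquad\sum_{l\text{ heavy}}\sqrt{\mu_l}\lesssim\frac1{\sqrt h},\qquad\sum_{l\text{ light}}\mu_l\lesssim\frac1{nh}. \tag{11}$$

Define $\bar R_l=\min\{1,(\kappa+\sqrt{28/(n\mu_l)})\log n\}$ for heavy $l$, and $\bar R_l=1$ for light $l$. By (11), for each fixed $k\ge2$,

$$\sum_l\mu_l\bar R_l^k\lesssim h^k+(nh)^{-1}. \tag{12}$$

Let $c_l(y)=(h^j\partial_t^jF_Y(y|lh)/j!)_{j=0}^m$. Assumptions 1(iii) and 3(ii)(b) give

$$|F_Y(y|T)-c_l(y)^\top p(\bar v_l)|\le Ch^s(1+|\bar v_l|^s). \tag{13}$$

LEMMA A3. *With probability tending to one, the following hold.*

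(i) *For all heavy $l$ and all $y$, $\|c_l(y)-\tilde F_l(y)\iota\|\le R_l\le\bar R_l$.*

(ii) *We have*

$$\sum_{l\text{ heavy}}P\big[K(\bar v_l)\{\hat c_l(Y)^\top p(\bar v_l)-\tilde Y\}^2\big]\le C(h^{2s}+h^{1/3}n^{-1/2}).$$

PROOF. (i) For heavy $l$,

$$P\{|T-lh|\le\kappa\}\ge\mu_l-w(\log^3n)\ge\mu_l/2 .$$

Every observation in this event is counted in $N_l$. By Chernoff's inequality, $N_l\ge n\mu_l/28$ except with probability $\exp(-\log^3n/112)$.

Every counted observation has $|T-lh|\le3\kappa$. Given $N_l$, the counted $Y_i$ are therefore i.i.d. with a distribution function within $3M\kappa$ of $F_Y(\cdot|lh)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives

$$\sup_y\|c_l(y)-\tilde F_l(y)\iota\|\le C\kappa+\tfrac12N_l^{-1/2}\log n,$$

except with probability $2\exp(-\log^2n/2)$. When $N_l\ge n\mu_l/28$, the right side is at most $R_l$, and $R_l\le\bar R_l$. A union bound over heavy $l$ proves (i).

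(ii) For a family $\phi_o$ with $|\phi_o(\bar\lambda(x)+\zeta)|\le A(o)e^{2|\zeta|/h}$, write

$$\mathbb N[\phi]=|I_2|^{-1}\sum_{i\in I_2}D_3[\phi_{O_i}](X_i)-P[\phi_O(\bar\lambda(X))].$$

Given the replicates, its mean is $P\xi$ and its variance is at most $7n^{-1}P(D_3[\phi])^2$. Lemma A1 and Minkowski's inequality yield

$$\mathbf E\,\mathbb N[\phi]^2\le CB\Big(\frac{PA^2}n+\min\Big\{\frac{PA^2}{nh^2},(PA)^2\Big\}\Big). \tag{14}$$

Fix a heavy $l$. Inside $\mathbb N$, abbreviate $K(v_l(\cdot))$ and $p(v_l(\cdot))$ to $K$ and $p$. Define

$$\eta_l=\|\mathbb N[Kpp^\top]\|,\qquad\eta_l'=\sup_y\big\|\mathbb N[Kp\{1\{Y\le y\}-c_l(y)^\top p\}]\big\| .$$

By (10), each entry of $Kp$ and $Kpp^\top$ admits the envelope $A=Cw_l$. Since $n\mu_l\ge1$, (14) gives

$$\mathbf E\eta_l\le C\sqrt B\min\{h^{-1}\sqrt{\mu_l/n},\ \mu_l\}. \tag{15}$$

We claim that

$$\mathbf E\eta_l'\le C\sqrt{B\mu_l/n}. \tag{16}$$

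To see this, write $1\{Y\le y\}-c_l(y)^\top p$ as

$$\big[1\{Y\le y\}-F_Y(y|T)\big]+\big[F_Y(y|T)-F_Y(y|lh)\big]-\big[c_l(y)-F_Y(y|lh)\iota\big]^\top p .$$

For the first term, apply (7) conditionally on the covariates and the replicates. Each weight has second moment at most $CB\mu_l$ by Lemma A1, so its contribution satisfies (16). The third term contributes at most $Ch\eta_l$, which is covered by (15).

The second term equals $\int\partial_tF_Y(y|t)H_t(T)\,dt$, where

$$H_t(T)=1\{lh<t\le T\}-1\{T<t\le lh\}.$$

Uniformly in $y$, its contribution is at most $M\int\|\mathbb N[H_t(T)Kp]\|\,dt$. If $H_t(T)\ne0$, then $w_l\le w(v_l(t))$. Hence (14) bounds the expected integrand by $C\sqrt B\,h^{-1}\sqrt{\mu_lw(v_l(t))/n}$. As $\int\sqrt{w(v_l(t))}\,dt\le Ch$, (16) follows.

Now work on the event in (i). Let $\Delta=\hat c_l(y)-c_l(y)$ and $\Sigma_l=P[K(\bar v_l)p(\bar v_l)p(\bar v_l)^\top]$. The vector $c_l(y)$ is feasible in (4), and $\|\Delta\|\le2\bar R_l$. Comparing the criterion at $\hat c_l(y)$ and at $c_l(y)$ gives

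$$\Delta^\top\Sigma_l\Delta\le2P\big[K(\bar v_l)\,\Delta^\top p(\bar v_l)\{F_Y(y|T)-c_l(y)^\top p(\bar v_l)\}\big]+4\bar R_l\eta'_l+4\bar R_l^2\eta_l .$$

By (10), (13) and the Cauchy–Schwarz inequality, the first term is at most $Ch^s(\mu_l\Delta^\top\Sigma_l\Delta)^{1/2}$. Thus, for every $y$,

$$\Delta^\top\Sigma_l\Delta\le E_l:=C(h^{2s}\mu_l+\bar R_l\eta_l'+\bar R_l^2\eta_l).$$

Let $\Sigma_l^+$ be the Moore–Penrose inverse. Almost surely on $\{K(\bar v_l)>0\}$, the vector $p(\bar v_l)$ lies in the range of $\Sigma_l$. There, for every $y$,

$$\{\Delta^\top p(\bar v_l)\}^2\le E_l\,p(\bar v_l)^\top\Sigma_l^+p(\bar v_l).$$

Also $P[K(\bar v_l)p(\bar v_l)^\top\Sigma_l^+p(\bar v_l)]=\operatorname{rank}\Sigma_l\le m+1$. Together with (13), this bounds the $l$th summand in (ii) by $CE_l$.

Finally, (11), (15) and (16) give

$$\sum_{l\text{ heavy}}\mathbf E(\bar R_l\eta_l'+\bar R_l^2\eta_l)\lesssim\sqrt B\Big(\sqrt{\frac hn}+\frac1{nh}\Big)\le2h^{11/24}n^{-1/2}.$$

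Markov's inequality and $\sum_l\mu_l\le C$ complete the proof. $\square$

Let $\dot\gamma_t=\partial\gamma_t^\perp/\partial t$ and $\mathcal G=\{\gamma_t^\perp,\dot\gamma_t:t\in[0,1]\}$. These functions and their first $m+2$ derivatives are uniformly bounded on $[-1,2]$.

LEMMA A4. *There is a function $A=A(x)$ with $A\le C$, $PA^2\lesssim h^2$ and $PA^4\lesssim h^{5/2}$ such that the following holds. On the event in Lemma A3, for all $\gamma\in\mathcal G$ and $\zeta\in\mathbf C$,*

$$|\Phi_\gamma^Y(Y,\bar\lambda(X)+\zeta)-\gamma(\tilde Y)|\le A(X)e^{2|\zeta|/h}, \tag{17}$$

$$\|\Phi^Y_\gamma(Y,\bar\lambda(X))-\gamma(\tilde Y)\|_2^2\le C(h^{2s}+h^{1/3}n^{-1/2}). \tag{18}$$

*The same bounds hold for $Z$ on the corresponding event.*

PROOF. For heavy $l$, Lemma A3(i) gives

$$|\tilde F_l(Y)-\tilde Y|\le\bar R_l+M|T-lh|\le C\bar R_l(1+|\bar v_l|).$$

For light $l$, the final bound is trivial. By the constraint in (4), for all $l$ and complex $v$,

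$$|\Pi_l(Y,v)-\gamma(\tilde Y)|\le C\bar R_l(1+|\bar v_l|)(1+|v|)^{m(m+1)}. \tag{19}$$

Multiply by $|K(v)|$ at $v=\bar v_l+\zeta/h$, sum over $l$, and use Lemma A2. This proves (17) with $A=C\sum_lw_l\bar R_l$. Since $\sum_lw_l\le C$, we have $A\le C$ and $A^k\le C\sum_lw_l\bar R_l^k$ for $k=2,4$. The moment bounds follow from (12).

By Jensen's inequality, the left side of (18) is at most

$$\sum_lP\big[K(\bar v_l)\{\Pi_l(Y,\bar v_l)-\gamma(\tilde Y)\}^2\big].$$

By (10), (11) and (19), the light terms sum to $\lesssim(nh)^{-1}$. For heavy $l$, put $\hat F=\hat c_l(Y)^\top p(\bar v_l)$. Then

$$|\Pi_l(Y,\bar v_l)-\gamma(\tilde Y)|\le C|\hat F-\tilde Y|+C|\hat F-\tilde F_l(Y)|^{m+2}.$$

This is Taylor's theorem when $|\hat F-\tilde F_l(Y)|\le1$. Otherwise the last term dominates the left side.

The first term on the right is handled by Lemma A3(ii). By (10) and (12), the second contributes at most

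$$C\sum_l\mu_l\bar R_l^{2m+4}\lesssim h^{2s+2}+(nh)^{-1}.$$

This proves (18). $\square$

**A.2. Proofs of the main results.**

PROOF OF THEOREM 1. (i) By symmetry, it suffices to treat the summands with $i\in I_6$. Condition on $I_2$ and $I_3$, and suppose that the conclusions of Lemma A4 hold for both $Y$ and $Z$.

The value $\hat U(x)$ lies between the values at $\lambda_0(x)\pm2\kappa$ of the empirical distribution function of $(T_i)_{i\in I_2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the density bound, we may also suppose that $|\hat U-U|\le\epsilon:=C\kappa$ on $\mathcal X_n$.

Summation by parts gives, for any finitely supported signed measure $\Lambda$ on $[0,1]$,

$$\Big|\int\beta_u\,d\Lambda\Big|\le2M\sup_a|\Lambda([0,a])| .$$

It therefore suffices to consider the weights $1\{\cdot\le a\}$.

Write $\psi^Y=\gamma(\tilde Y)$ and $\psi^Z=\gamma'(\tilde Z)$, where $\gamma$ and $\gamma'$ denote two members of $\mathcal G$. Decompose

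$$\Delta^Y:=\hat\psi^Y_\gamma-\psi^Y=b^Y+\xi^Y,\qquad b^Y=\Phi_\gamma^Y(Y,\bar\lambda(X))-\psi^Y,$$

and likewise for $Z$. Lemma A1 applies to $\xi^Y$ and $\xi^Z$ with the envelope $A$ in (17). In particular, $\mathbf E\Delta^Y(o)^2\le4BA(x)^2$. The functions $\Delta^Y$ and $\Delta^Z$ are conditionally independent, because they use $I_4$ and $I_5$, respectively. Put

$$f=\hat\psi^Y_\gamma\hat\psi^Z_{\gamma'}-\psi^Y\psi^Z=\Delta^Y\psi^Z+\psi^Y\Delta^Z+\Delta^Y\Delta^Z .$$

We prove three claims, uniformly over $a\in[0,1]$, $\gamma=\gamma_y^\perp$ and $\gamma'=\gamma_z^\perp$.

C1. $n^{-1/2}\sum_{i\in I_6}\big(1\{\hat U_i\le a\}f(O_i)-P[1\{\hat U\le a\}f]\big)=o_P(1)$.

C2. $\sqrt n\,P[1\{\hat U\le a\}f]=O_P(\sqrt n\,h^{2s})+o_P(1+\sqrt n\,\rho_n)$.

C3. $n^{-1/2}\sum_{i\in I_6}(1\{\hat U_i\le a\}-1\{U_i\le a\})\psi_i^Y\psi_i^Z=o_P(1+\sqrt n\,\rho_n)$.

Together they imply (i). All these expressions are bilinear in $(\gamma,\gamma')$, and $\gamma_y^\perp=\int_0^y\dot\gamma_t\,dt$. Hence a bound on an expected absolute value that is uniform over fixed $\gamma,\gamma'\in\mathcal G$ also bounds the expected supremum over $(y,z)$. We use this without further mention.

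PROOF OF C1. By independence and $A\le C$,

$$\mathbf E\,Pf^2\le CB^2PA^2\lesssim h^{11/6}.$$

Apply (7) conditionally on $I_4$ and $I_5$.

PROOF OF C2. The function $1\{\hat U\le a\}\Delta^Y$ depends on an observation only through $(Y,X)$. By Assumption 1,

$$\mathbf E[\gamma_z^\perp(\tilde Z)|Y,X]=\mathbf E[\gamma_z^\perp(\tilde Z)|\tilde Y,U].$$

Therefore

$$|P[1\{\hat U\le a\}\Delta^Y\psi^Z]|\le2\rho_n\|\Delta^Y\|_2 .$$

Since $\mathbf E\sup_y\|\Delta^Y\|_2\lesssim\sqrt B\,h$, this term contributes $o_P(1+\sqrt n\,\rho_n)$. The term $\psi^Y\Delta^Z$ is treated in the same way.

Next write

$$\Delta^Y\Delta^Z=b^Yb^Z+\xi^Y\Delta^Z+b^Y\xi^Z .$$

By (18), the first term contributes at most $C(\sqrt n\,h^{2s}+h^{1/3})$. For the second, apply Lemma A1 given $I_5$, and then integrate over $I_5$. For every interval $\mathcal I$,

$$n\,\mathbf E\big(P[1\{\hat U\in\mathcal I\}\Delta^Z\xi^Y]\big)^2\le4B^2h^{-2}P[1\{\hat U\in\mathcal I\}A^4].$$

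The variable $\hat U$ takes at most $n+1$ values. Hence (8) yields

$$n\,\mathbf E\sup_a\big(P[1\{\hat U\le a\}\Delta^Z\xi^Y]\big)^2\lesssim B^2h^{-2}PA^4\lesssim h^{1/3}.$$

The same argument applies to $b^Y\xi^Z$, because $|b^Y|\le A$.

PROOF OF C3. If $a\in[k\epsilon,(k+1)\epsilon]$, only observations with $U_i\in[(k-1)\epsilon,(k+2)\epsilon]$ contribute. Let $n_k$ be their number. Since $n\epsilon\ge1$, we have $\sum_k\mathbf En_k^2\le Cn^2\epsilon$.

Center $\psi_i^Y\psi_i^Z$ at its conditional mean given $X_i$. Conditionally on the covariates, apply (7) with exponent four to the observations in each of these intervals, once with $V_i=\hat U_i$ and once with $V_i=U_i$. The supremum over $a$ of the centered sum has fourth moment at most

$$Cn^{-2}\sum_k\mathbf En_k^2\le C\epsilon .$$

Uniformly in $(y,z)$, the conditional means are bounded in absolute value by

$$\varrho(X)=C\,\mathbf E\Big[\sup_z\big|\mathbf E[\gamma_z^\perp(\tilde Z)|\tilde Y,U]\big|\ \Big|\ X\Big],\qquad\|\varrho\|_2\le C\rho_n .$$

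By the Cauchy–Schwarz inequality, their contribution is at most

$$\Big(\max_k\frac{n_k}n\Big)^{1/2}\Big(\sum_{i\in I_6}\varrho(X_i)^2\Big)^{1/2}=O_P(\epsilon^{1/4}\sqrt n\,\rho_n).$$

This proves C3. The bounds are uniform over the realizations on which we conditioned, so (i) also holds unconditionally.

(ii) Under $H_0$, the vectors $(U_i,\tilde Y_i,\tilde Z_i)$ are i.i.d. uniform on $[0,1]^3$, whatever the law of $O$. A uniformly bounded class of functions of uniformly bounded variation is Donsker. So is a product of uniformly bounded Donsker classes [van der Vaart and Wellner (1996), Theorem 2.7.5 and Example 2.10.8]. Hence $\nu_n\rightsquigarrow\nu$, and (i) gives the result. $\square$

PROOF OF THEOREM 2. By Assumption 4(ii) and Hölder's inequality, for each fixed $k$,

$$\mathbf E\prod_{a=1}^k|X^\top b_a|\le C_k\prod_{a=1}^k\|b_a\|. \tag{20}$$

An empirical second-moment matrix of order $n$ i.i.d. sub-Gaussian vectors in $\mathbf R^d$, $d\le n$, has operator-norm error $O_P(\sqrt{d/n})$ [Vershynin (2012), Remark 5.40]. Apply this, given $\tilde\theta$, to $\sqrt{G'(X^\top\tilde\theta)}\,X$, and use (20). With probability tending to one,

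$$\|\tilde\theta-\theta_0\|+\|\tilde\Omega-\Omega\|\le\epsilon:=\sqrt{d/n}\,\log n\le n^{-c_0/3}.$$

Condition on such a realization of $I_1$, and let $\bar\theta_k=\mathbf E\theta^{(k)}$.

We first bound the bias. The copies in (5) are independent, so taking expectations replaces each $\theta_a$ by $\bar\theta_k$. Taylor's theorem and (20) give

$$\bar\theta_{k+1}-\theta_0=(I-\tilde\Omega^{-1}\Omega)(\bar\theta_k-\theta_0)+O\big(\|\bar\theta_k-\theta_0\|^2+\|\bar\theta_k-\tilde\theta\|^{q+1}\big),$$

where the remainder is bounded in Euclidean norm. By induction, $\|\bar\theta_k-\theta_0\|\le C\epsilon^{k+1}$ for $k\le q$. In particular, $\|\bar\theta_q-\theta_0\|\le1/n$.

Next we show by induction that $\|\operatorname{Cov}(\theta^{(k)})\|\le C/N$ for $k\le q$. The case $k=0$ is trivial. If the bound holds for $k$, then

$$\mathbf E\|\theta_a-\tilde\theta\|^2\le C\epsilon^2+Cd/N\le1 .$$

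Fix a unit vector $b$. By (20) and Assumption 4(iii), the conditional variance of $b^\top\theta^{(k+1)}$ given the copies is at most

$$\frac CN\sum_{j=0}^q\prod_{a=1}^j\|\theta_a-\tilde\theta\|^2 .$$

Its expectation is at most $C/N$.

The conditional mean is a constant plus a bounded number of multilinear forms in $(\theta_a-\tilde\theta)_{a\le j}$, $j\le q$. Each form has norm at most $C$, by (20). By the Efron–Stein inequality, its variance is at most

$$C\sum_{a\le j}\|\operatorname{Cov}(\theta_a)\|\prod_{a'\le j,\,a'\ne a}\mathbf E\|\theta_{a'}-\tilde\theta\|^2\le C/N .$$

This completes the induction. Consequently, $S(x,x')=x^\top\Sigma x'$ with $\|\Sigma\|\le C/(JN)\le C/n$.

Let $\mathcal X_n$ consist of the points $x$ such that $\|x\|^2\le C(d+\log n)$ and

$$|x^\top b|\le C\|b\|\sqrt{\log n}\qquad\text{for }b\in\{\theta_0,\ \tilde\theta-\theta_0,\ \bar\theta_q-\theta_0\}.$$

Sub-Gaussian tail bounds, with a net of the unit sphere for the norm, give $P\{X\notin\mathcal X_n\}\le n^{-2}$ when $C$ is large.

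The bandwidth (6) satisfies Assumption 3(i) with $c=\min\{c_0/3,1/(4s)\}$. We check Assumption 3(ii) on $\mathcal X_n$.

- Part (a) holds because $|\lambda_0|\le C\sqrt{\log n}$ and $C\epsilon\sqrt{\log n}\le\kappa$.
- Part (b) holds because $C\sqrt{\log n}/n\le h^s$.
- Part (c) holds for large $C_1$, because $S(x,x)\le C(d+\log n)/n$ and $\log(1/h)\ge c\log n$.
- Part (d) follows from $\|P[fX]\|^2\le C\|f\|_2^2$.

Theorem 1 and (6) now give the result. $\square$

PROOF OF THEOREM 3. (i) Write $\tau=\tau_n$, and put

$$a=\sqrt{2\tau},\qquad\omega^2=40\,n\log n/d\ge1 .$$

Let $P_\theta$ be the law under which $Y$ and $Z$ are independent given $(X,W)$, each with density $1+a\chi(\cdot)\cos(\omega X^\top\theta)$ on $[0,1]$. Their conditional distribution function is $y+a(y^2-y)\cos(\omega t)$. If $2c_*40^s\le1$, then $a\omega^s\le1$. In that case $P_\theta\in\mathcal P_n^0$ for $1/2\le\|\theta\|\le2$.

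Give $\theta$ the prior $N(0,I_d/d)$. Let $\bar P$ and $\bar Q$ be the resulting mixtures of $P_\theta^n$ and $Q^n_{\theta,\tau}$. The prior probability of $1/2\le\|\theta\|\le2$ tends to one. It thus suffices to prove that

$$\|\bar P-\bar Q\|_{TV}\to0. \tag{21}$$

The data $\mathcal D=(X_i,W_i)_{i\le n}$ have the same law under both mixtures. Given $\mathcal D$, the parameter $\theta$ is Gaussian with covariance $(dI+\sum_iX_iX_i^\top)^{-1}$. With probability tending to one, the design matrix has norm at most $3\sqrt n$, so this covariance is at least $I/(10n)$.

Let $j_0=\lfloor d/(64\log n)\rfloor$. We also have, with probability tending to one,

$$\Big\|\sum_{i\in\mathcal A}k_iX_i\Big\|^2\ge\frac{|\mathcal A|\,d}2\qquad\text{for all }1\le|\mathcal A|\le j_0,\ k_i\in\{\pm1,\pm2\}. \tag{22}$$

Indeed, each inequality fails with probability at most $P\{\chi^2_d\le d/2\}\le e^{-d/16}$, and there are at most $n^{2j_0}\le e^{d/32}$ of them. Fix $\mathcal D$ with both properties.

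Let $f_1(y,z)=1+\tau\chi(y)\chi(z)$, which is at least $1/2$. The conditional density of $(Y,Z)$ under $P_\theta$, divided by $f_1$, equals

$$1+g_1\cos(\omega X^\top\theta)+g_2\cos(2\omega X^\top\theta),$$

where

$$g_1=\frac{a\{\chi(y)+\chi(z)\}}{f_1},\qquad g_2=\frac{\tau\chi(y)\chi(z)}{f_1}.$$

Both functions have mean zero under $f_1$, and $|g_1|+|g_2|\le5a$. The conditional likelihood ratio of $\bar P$ to $\bar Q$ is therefore $L=1+\sum_{\mathcal A\ne\emptyset}L_{\mathcal A}$, where

$$L_{\mathcal A}=\mathbf E_{\theta|\mathcal D}\prod_{i\in\mathcal A}\sum_{k=1}^2g_k(Y_i,Z_i)\cos(k\omega X_i^\top\theta).$$

The terms $L_{\mathcal A}$ are orthogonal under $\bar Q(\cdot|\mathcal D)$.

For $|\mathcal A|=j$, we always have $|L_{\mathcal A}|\le(5a)^j$. If $j\le j_0$, expand the cosines into complex exponentials. The Gaussian characteristic function and (22) give

$$|L_{\mathcal A}|\le(5a)^j\exp\Big(-\frac{\omega^2jd}{40n}\Big)=\Big(\frac{5a}n\Big)^j .$$

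It follows that

$$\mathbf E_{\bar Q}[(L-1)^2|\mathcal D]\le\sum_{j\ge1}\Big(\frac{25a^2}n\Big)^j+\sum_{j>j_0}\Big(\frac{25e\,na^2}j\Big)^j .$$

The first sum tends to zero. Since $s\ge1$, we have $na^2\le2c_*d/\log n$. Each ratio in the second sum is thus at most $3200e\,c_*$, which we make at most $1/2$. That sum is then at most $2^{-j_0}\to0$. This proves (21).

(ii) Along a subsequence, $\tau_n=t/\sqrt n$ satisfies the conditions of (i) for some fixed $t>0$. Suppose that statistics $V_n$ as described exist. Under every null law, $\nu_n(r_*)$ has the same distribution, with limit $N(0,\sigma^2)$, where $\sigma=\langle\gamma_1^\perp,\gamma_1^\perp\rangle>0$. Hence $V_n\rightsquigarrow N(0,\sigma^2)$ under $\bar P$.

The laws $Q_{\theta,0}$ with $1/2\le\|\theta\|\le2$ also belong to $\mathcal P_n^0$. The likelihood ratio of $Q^n_{\theta,\tau_n}$ to $Q^n_{\theta,0}$ has second moment

$$(1+\tau_n^2/9)^n\le e^{t^2}.$$

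Therefore, uniformly over these $\theta$,

$$V_n-\frac1{\sqrt n}\sum_i\gamma_1^\perp(Y_i)\gamma_1^\perp(Z_i)\to0$$

in $Q_{\theta,\tau_n}^n$-probability as well. Since $\langle\gamma_1^\perp,\chi\rangle=3-e$, the central limit theorem gives $V_n\rightsquigarrow N(t(3-e)^2,\sigma^2)$ under $\bar Q$. This contradicts (21). $\square$
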